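# A Wild Bootstrap for Arbitrary Test Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A bootstrap for two-sample and independence tests on time series is constructed which places no conditions on the test statistic, except that it ignore the order of the observations. The wild bootstrap draws a coarse contingency table, and a random permutation with that table supplies the rest of the sample. Only $n^{1/2+o(1)}$ of the $n$ observations are discarded. The bootstrap is consistent in total variation, so the Type I error converges to its nominal value uniformly over all statistics, including learned kernels and trained classifiers. The Type II error is controlled by the behaviour of the ordinary permutation test on independent data. The results cover all functions of Markov chains with a square-integrable transition density and maximal correlation below one. For mixing reversible chains, square integrability is also necessary for this bootstrap.

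## 1 Introduction

On independent observations, a permutation test has the correct level whatever statistic it is given. One may optimise a kernel, train a classifier [18] or build a nearest-neighbour graph, provided the same computation is repeated on each permuted sample. Several minimax optimal tests are calibrated in this way [15, 22]. The guarantee is lost for time series.

Chwialkowski, Sejdinovic and Gretton [6] restored it for one family of statistics. Building on the dependent wild bootstrap [17, 23], they calibrated degenerate $V$-statistics, in particular the Maximum Mean Discrepancy (MMD) and the Hilbert–Schmidt Independence Criterion (HSIC). Later work treats other hypotheses [7, 21], other dependence conditions [3, 8], and kernel statistics that need no resampling [9].

Each of these results relies on the form of the statistic. The more general methods have limitations of their own. Subsampling [19] requires a limit law, and studentised permutation tests [4] require a pivot. Time shifts [5, 12] test the stronger hypothesis that two whole processes are independent. Thinning until the observations are effectively independent, in the spirit of [24], in general keeps a vanishing fraction of the data.

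We bootstrap the sample itself. Divide the observation space into a slowly growing number of boxes. For the processes we study, once the time order is forgotten, dependence affects how many points fall in each box but not where they fall within it. The wild bootstrap can reproduce the counts, and permutation can reproduce the positions. One obstacle remains: the margins of the table of counts are correlated with its interaction term, and no permutation changes the margins. We remove the correlation by deleting a few observations at random.

Our main result is that this bootstrap is consistent in total variation. It therefore calibrates all statistics at once, including those with no limit law. We know of no earlier published result of this kind for hypotheses about the marginal law of a time series.

Several ingredients have precedents. Permuting within bins is used in conditional independence testing [16], and perturbing a statistic before conditioning on it appears in [2]. The closest published analogues of Theorem 2 concern shuffled independent data [11] and the broken sample problem for i.i.d. pairs [1, 14], where square integrability and maximal correlation also give the threshold. The rearrangement of paths in its proof is a relative of Pósa's rotations [20].

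Section 2 gives the assumptions and the bootstrap, and Section 3 the general theorems. Section 4 treats two-sample tests, the converse, and HSIC. Section 5 gives examples. The remaining proofs are in Appendix B.

## 2 Background

We observe $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, from a stationary process on a product of standard Borel spaces. The null hypothesis is instantaneous independence, $\mathbf H_0:P_{xy}=P_x\otimes P_y$. It allows $X_s$ and $Y_t$ to be dependent for $s\ne t$. The two-sample problem is a special case (Section 4.1).

The law of the process may change with $n$ unless we call it fixed. We write $\mathcal L$ for a law, $d_{TV}$ for total variation distance, $|\cdot|$ for the Euclidean norm of an array, and $C$ for constants independent of $n$.

**Mixing.** Let $\beta(r)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge r}$ and the product of their laws.

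*Mixing assumption:* $\beta(r)\le Cr^{-6}$.

**Samples and tables.** A *sample* is a finite multiset of pairs, and $S=\{Z_1,\dots,Z_n\}$ is the observed sample. A *statistic* is any measurable real function of a sample. A permutation $\sigma$ *re-pairs* $\{(x_t,y_t)\}$ into $\{(x_t,y_{\sigma(t)})\}$.

*Partition assumption:* $L=L_n\to\infty$ and $L\le\log n$. For each $n$, the two coordinate spaces are partitioned into cells of marginal probability at least $1/L$.

Products of two cells are called *boxes*. For a fixed process, the partitions are *exhausting* if $E[f(Z_1)\mid\text{box of }Z_1]\to f(Z_1)$ in $L^1$ for every bounded $f$. Appendix C constructs such partitions without knowledge of $P_{xy}$.

Let $\phi(x)$ and $\phi(y)$ be the indicator vectors of the cells containing $x$ and $y$, with sample means $\hat\lambda$ and $\hat\mu$. The *table* of $S$ is
$$N=\sum_t\phi(X_t)\otimes\phi(Y_t)=n\,\hat\lambda\otimes\hat\mu+\sqrt n\,D,\qquad D=\frac1{\sqrt n}\sum_t(\phi(X_t)-\hat\lambda)\otimes(\phi(Y_t)-\hat\mu).$$
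The interaction $D$ lies in the space $\mathcal V$ of arrays with zero row and column sums.

**Local independence.** Let $\tilde S$ be obtained by replacing each $Z_t$ with an independent draw from $P_{xy}$ conditioned on the box of $Z_t$. The process is *locally independent* if $d_{TV}(\mathcal L(S),\mathcal L(\tilde S))\to0$. This property concerns the unordered sample only.

**Bootstrapped sample.** Let $W_t$ be the centred Gaussian autoregression used in [6, 17], with $EW_sW_t=e^{-|s-t|/l_n}$. We take $n^c\le l_n\le n^{1-c}$ for some $c>0$. With $\tilde W_t=W_t-\frac1n\sum_sW_s$, set
$$D^*=\frac1{\sqrt n}\sum_t\tilde W_t\,(\phi(X_t)-\hat\lambda)\otimes(\phi(Y_t)-\hat\mu).$$
This is the bootstrapped HSIC embedding of [6] for indicator kernels.

Put $m=n-\lceil L^4\sqrt n\rceil$ and $\delta=L^{-3}$. Let $\eta,\eta'$ be standard normal on the spaces of zero-sum row and column vectors, and let $\zeta,\zeta^*$ be standard normal on $\mathcal V$. These variables, $W$ and the data are mutually independent.

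1. *Perturb the margins.* Round $m\hat\lambda+L\sqrt n\,\eta$ and $m\hat\mu+L\sqrt n\,\eta'$ to integer vectors $a,b$ with sum $m$, by rounding down all entries but the last. For $v\in\mathcal V$, let $N(v)$ be the integer array with margins $a,b$ that equals $\lfloor a\otimes b/m+\sqrt n\,v\rfloor$ outside the last row and column.
2. *Trim the sample.* Delete observations uniformly at random within each box until the table is $N^0=N(D+\delta\zeta)$. Call the result $S^0$. It has $m$ points.
3. *Resample.* Re-pair $S^0$ by a permutation drawn uniformly from those that produce the table $N^*=N(D^*+\delta\zeta^*)$. Call the result $S^*$.

If step 2 is impossible, set $S^*=S^0=S$. If step 3 is impossible, set $S^*=S^0$.

## 3 Asymptotics of the wild bootstrapped sample

The mixing and partition assumptions hold from now on. For a statistic $T$, the test is as follows.

- Carry out steps 1 and 2 once, and compute $T(S^0)$.
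- Repeat step 3 independently $B$ times, with fresh $W$ and $\zeta^*$. Let $\hat p$ be $(1+\#\{\text{replicates with }T(S^*)>T(S^0)\})/(B+1)$, breaking ties by independent uniform variables.
- Reject if $\hat p\le\alpha$, or if some entry of $N$ is below $n/(2L^2)$.

Let $\mathcal D$ denote the data together with $S^0$. Let $\mathcal M$ denote the multiset of $x$-values and the multiset of $y$-values of $S^0$. An oracle who knew the law of the process would obtain an exact test by sampling from $\mathcal L(S^0\mid\mathcal M)$. The bootstrap does the same in the limit.

**Theorem 1.** *Under $\mathbf H_0$, for a locally independent process,*
$$E\,d_{TV}\big(\mathcal L(S^*\mid\mathcal D),\ \mathcal L(S^0\mid\mathcal M)\big)\to0 .$$
*Consequently*
$$\sup_{T,\;B\ge1,\;\alpha\in(0,1)}\left|P(\text{reject})-\frac{\lfloor\alpha(B+1)\rfloor}{B+1}\right|\to0.\tag{1}$$

The next theorem supplies local independence, under the null and the alternative alike. Let $\xi_t$ be a stationary Markov chain on a standard Borel space, with marginal $\pi$ and transition operator $Q$. Call it a *Hilbert–Schmidt chain* if both of the following hold:

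- $(\xi_1,\xi_2)$ has a density $p\in L^2(\pi\otimes\pi)$ with respect to $\pi\otimes\pi$;
- $Q$ has norm $\gamma<1$ on the mean-zero functions in $L^2(\pi)$.

The chain need not be reversible, and $p$ may be unbounded, discontinuous, or zero on large sets.

**Theorem 2.** *Let $Z_t=F_n(\xi_t)$, where $\xi_t$ is a fixed Hilbert–Schmidt chain and $F_n$ is measurable. Suppose that for every bounded $f$,*
$$E\big|E[f(\xi_1)\mid Z_1]-E[f(\xi_1)\mid\text{box of }Z_1]\big|\to0.\tag{2}$$
*Then the process satisfies the mixing assumption and is locally independent. In particular, this holds if $F_n$ is fixed and the partitions are exhausting.*

Power can also be controlled without examining the statistic. Let $S^{\rm iid}$ consist of $m$ independent draws from $P_{xy}$, and let $S^\sigma$ be a uniformly random re-pairing of it. Then
$$\bar p(T)=P\big(T(S^\sigma)\ge T(S^{\rm iid})\big)$$
is the expected $p$-value of the ordinary permutation test on independent data.

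**Theorem 3.** *Fix $B$ and $\alpha\ge1/(B+1)$. For a locally independent process,*
$$P(\text{accept})\le\exp(L^{11})\,\bar p(T)+o(1),$$
*uniformly in $T$.*

The sequence $L$ may grow as slowly as we like. Thus any guarantee that $\bar p(T)$ tends to zero at a known rate carries over to time series, with the same statistic and essentially the same sample size. This includes alternatives that approach the null.

## 4 Applications to Kernel Tests

### 4.1 Two-sample tests

Suppose two independent stationary series have lengths $\rho n'$ and $(1-\rho)n'$, up to rounding, with $\rho\in(0,1)$ fixed. Put $n=n'-\lceil n'^{2/3}\rceil$. Draw i.i.d. labels $Y_1,\dots,Y_n\in\{1,2\}$ with $P(Y_t=1)=\rho$, and let $X_t$ be the first unused value of series $Y_t$. With probability tending to one, neither series runs out.

The process $(X_t,Y_t)$ is stationary, and $\mathbf H_0$ says that the two series have the same marginal law. Their dynamics may differ. Each label forms its own cell.

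**Proposition 1.** *If each series satisfies the hypotheses of Theorem 2 for the partition of the $x$-space, then Theorems 1 and 3 apply.*

*Proof.* Except with exponentially small probability, a gap of length $r$ advances both series by at least $\min(\rho,1-\rho)r/2$ steps. Given the labels, the laws of the past and of the future depend only on their own labels. Hence $\beta(r)$ decays geometrically.

Given the labels, $S$ consists of two independent stationary stretches whose lengths tend to infinity. The proof of Theorem 2 applies to any such lengths, and gives local independence. ∎

The MCMC diagnostic of [6] compares a chain with a benchmark sample. For reversible chains, our condition is then necessary as well as sufficient.

**Theorem 4.** *Let the first series be a fixed reversible chain with marginal $\pi$ that satisfies the mixing assumption. Let the second be i.i.d. with law $\pi$. Fix $B$ and $\alpha\ge1/(B+1)$.*

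1. *If the chain has a transition density in $L^2(\pi\otimes\pi)$, then (1) holds for every exhausting sequence of partitions.*
2. *Otherwise there are exhausting partitions and statistics $T_n$ for which the Type I error tends to one.*

### 4.2 HSIC and MMD

For the statistics of [6], the added generality costs nothing asymptotically. Take bounded measurable kernels with separable feature spaces. Let $\mathcal C(S)$ be the empirical cross-covariance operator of a sample, multiplied by the square root of the sample size. Then $\|\mathcal C(S)\|^2$ is the normalised HSIC. When $Y$ is a label, it is a multiple of the squared MMD.

**Proposition 2.** *Consider a fixed, locally independent null process and exhausting partitions. Then $\|\mathcal C(S^0)-\mathcal C(S)\|\to0$ in probability. The Prokhorov distance between $\mathcal L(\mathcal C(S^*)\mid\mathcal D)$ and $\mathcal L(\mathcal C(S))$ also tends to zero in probability.*

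Whenever the wild bootstrap test of [6] is consistent and the null limit is nondegenerate, the two tests therefore have the same limiting power against contiguous alternatives, for the same $B$.

## 5 Examples

**MCMC.** For a two-block Gibbs sampler with target $\pi(u,v)$, the transition density relative to the target is $\pi(u',v)/(\pi(u')\pi(v))$. For a bivariate normal target with correlation $\varrho$, this gives $\|p\|^2=1/(1-\varrho^2)$ and $\gamma=|\varrho|$. The "i.i.d. vs Gibbs" and "Gibbs vs Gibbs" comparisons of [6] can therefore be run with any statistic. A mixing Metropolis chain that rejects proposals on a continuous space has no transition density, and falls under part 2 of Theorem 4.

**Latent dynamics.** If $p\in L^2$ is positive, then $Q^*Q$ is compact with a positive kernel, so $\gamma<1$. This covers stable first-order Gaussian vector autoregressions with nonsingular noise. Appending an emission to the state leaves $p$ unchanged. Hidden Markov models driven by a Hilbert–Schmidt chain are therefore covered, with arbitrary emission laws.

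**Shrinking alternatives.** Suppose $F_n$ is vector valued and converges in probability to an injective $F$, and the diameter of the box of $Z_1$ tends to zero in probability. Approximating $f$ by a uniformly continuous function of $F$ shows that both terms in (2) converge to $f(\xi_1)$. Theorem 3 thus applies to series with a fixed Hilbert–Schmidt copula whose marginals approach a common continuous law.

## A Why the Margins Are Perturbed

Consider two series of equal length with the same marginal law. Let $G_1,G_2$ be the normalised errors of their frequencies of one cell, with limiting variances $\sigma_1^2\ne\sigma_2^2$. The pooled frequency determines $G_1+G_2$, and the interaction is proportional to $G_1-G_2$. Their limiting covariance is $\sigma_1^2-\sigma_2^2$.

The statistic $(G_1-G_2)\,\mathrm{sign}(G_1+G_2)$ therefore has a limit with nonzero mean. A bootstrap that keeps the margins and draws a centred interaction gives it mean zero. Step 1 adds enough noise to the margins to hide $G_1+G_2$, while step 2 leaves the interaction almost unchanged.

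## B Proofs

### B.1 Proof of Theorem 1

Let $\lambda,\mu,w$ be the expectations of $\hat\lambda,\hat\mu,N/n$. Define
$$R_t=(\phi(X_t)-\lambda)\otimes(\phi(Y_t)-\mu)-(w-\lambda\otimes\mu),\qquad\Gamma=\sum_{r\in\mathbb Z}E\,R_0\otimes R_r .$$
The $R_t$ are centred and bounded in norm.

If $U,V$ are centred, bounded vector functions of observations $r$ steps apart, then $\|E\,U\otimes V\|_{\rm tr}\le C\beta(r)$ in any dimension. Hence
$$\Xi=\sqrt n\,\big(|\hat\lambda-\lambda|+|\hat\mu-\mu|+|N/n-w|\big)$$
satisfies $E\Xi^2\le C$.

Moving the centring from $W_t$ to the summands gives $D^*=n^{-1/2}\sum_tW_t\hat R_t$, with $|\hat R_t-R_t|\le C\Xi/\sqrt n$. Since $\sum_te^{-|s-t|/l_n}\le3l_n$,
$$E\Big|D^*-n^{-1/2}\sum_tW_tR_t\Big|^2\le Cl_n/n,\qquad E|D^*|^2\le C.\tag{3}$$

**Lemma 1.** *Suppose every box has probability at least $1/(4L^2)$. With probability tending to one, steps 2 and 3 are possible, all entries of $N^0$ and $N^*$ exceed $n/(5L^2)$, and*
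$$|N^0-mw|\le CL^4\sqrt n,\qquad|N^*-a\otimes b/m|\le CL\sqrt n.$$

*Proof.* Each partition has at most $L$ cells. By Markov's inequality, with probability tending to one we have $\Xi,|D^*|\le L$, also $|\eta|,|\eta'|\le L^{2/3}$, and $\delta|\zeta|,\delta|\zeta^*|\le1$. Rounding errors are $O(L^2)$. This gives the bound on $N^*$, and
$$N^0=N-(n-m)\,\hat\lambda\otimes\hat\mu+O(L^{5/3}\sqrt n).$$
Every entry of the subtracted term is at least $L^2\sqrt n/2$, so $N^0\le N$ entrywise. The other claims follow because $L^4\sqrt n=o(n/L^2)$. Every nonnegative integer table with margins $a,b$ is produced by some permutation. ∎

**Lemma 2.** *Under $\mathbf H_0$, let $\mathcal G$ be the normal law on $\mathcal V$ with mean zero and covariance $\Gamma+\delta^2I$. Then*

1. *$d_{TV}\big(\mathcal L(a,b,D+\delta\zeta),\ \mathcal L(a,b)\otimes\mathcal G\big)\to0$;*
2. *$E\,d_{TV}\big(\mathcal L(D^*+\delta\zeta^*\mid\mathcal D),\ \mathcal G\big)\to0$.*

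*Proof.* For a Borel set $A$, put $\Phi(v)=P(v+\delta\zeta\in A)$. For $j\le3$, its $j$th derivative has operator norm at most $C\delta^{-j}$, uniformly in $A$. By Gaussian interpolation, the means of $\Phi$ under two centred normal laws differ by at most $C\delta^{-2}$ times the trace distance between their covariances. Since $\delta^{-1}$ and $\dim\mathcal V$ are bounded by powers of $\log n$, any error that is a negative power of $n$ is negligible.

*Part 1.* Given the data, replacing $\hat\lambda,\hat\mu$ by $\lambda,\mu$ in step 1 shifts $(\eta,\eta')$ by at most $\Xi/L$. At a cost $C/L$ in total variation, $(a,b)$ is therefore independent of $D+\delta\zeta$.

Under the null, $D=n^{-1/2}\sum_tR_t+O(\Xi^2/\sqrt n)$. Split time into alternating long blocks of length $k=\lfloor n^{1/5}\rfloor$ and short blocks of length $\lfloor n^{1/6}\rfloor$. The errors are as follows.

- The short blocks and the remainder contribute a term with second moment $O(n^{-1/30})$.
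- Making the long blocks independent costs $(n/k)\beta(\lfloor n^{1/6}\rfloor)=O(n^{-1/5})$ in total variation.
- Replacing their sums one at a time by normal vectors of the same covariance changes $E\Phi$ by at most $C\delta^{-3}(n/k)(k/\sqrt n)^3\le C\delta^{-3}n^{-1/10}$.
- The resulting covariance is within $O(n^{-1/30})$ of $\Gamma$ in trace norm.

*Part 2.* By (3), we may replace $D^*$ by $n^{-1/2}\sum_tW_tR_t$. Given the data, this is normal with covariance
$$\tilde\Gamma=n^{-1}\sum_{s,t}e^{-|s-t|/l_n}R_s\otimes R_t.$$
Its bias is at most $Cl_n^{-1}\sum_rr\beta(r)$. To bound the variance of an entry, expand each covariance of products into two products of covariances and a fourth cumulant. The former contribute $O(l_n/n)$. The cumulant is $O(\beta(r))$, where $r$ is the largest gap between the four ordered times, so the latter contribute $O(n^{-1}\sum_r(r+1)^2\beta(r))=O(1/n)$. Hence $E\|\tilde\Gamma-\Gamma\|_{\rm tr}$ is bounded by a negative power of $n$. ∎

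*Proof of Theorem 1.* Under the null every box has probability at least $L^{-2}$. Lemma 1 applies, and the probability that an entry of $N$ is below $n/(2L^2)$ tends to zero.

Let $\kappa(\mathcal M)$ be the law produced by step 3 when $D^*+\delta\zeta^*$ is replaced by an independent draw from $\mathcal G$, using a uniform re-pairing if the table has a negative entry. It depends only on $\mathcal M$. By Lemma 1 and part 2 of Lemma 2,
$$E\,d_{TV}(\mathcal L(S^*\mid\mathcal D),\kappa(\mathcal M))\to0.$$

Steps 1 and 2 use the data only through $S$. By local independence we may apply them to $\tilde S$, which has the same table. Given $N^0$, the points of $S^0$ are then independent within their boxes, and the law in each box is a product. The following construction therefore gives the same law:

- draw $a_i$ independent $x$-values in the $i$th $x$-cell, and $b_j$ independent $y$-values in the $j$th $y$-cell;
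- pair them by a uniformly chosen bijection with table $N^0$.

By part 1 of Lemma 2, $\mathcal L(\mathcal M,S^0)$ is within $o(1)$ of a law under which $S^0$ has conditional law $\kappa(\mathcal M)$. Hence $E\,d_{TV}(\mathcal L(S^0\mid\mathcal M),\kappa(\mathcal M))\to0$. This proves the first claim.

Let $p_\infty$ be the probability that a replicate exceeds $T(S^0)$, given $\mathcal D$ and the tie-breaking variable of $S^0$. If replicates were drawn from $\mathcal L(S^0\mid\mathcal M)$, then $p_\infty$ would be exactly uniform. The two versions differ by at most the total variation distance in the first claim. So the Kolmogorov distance of $p_\infty$ from the uniform law tends to zero, uniformly in $T$.

Given $p_\infty$, the number of exceedances is binomial, and the probability that $\hat p\le\alpha$ is a monotone function of $p_\infty$. Its integral over $[0,1]$ is $\lfloor\alpha(B+1)\rfloor/(B+1)$. This proves (1). ∎

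### B.2 Proof of Theorem 2

The main step is to show that the unordered sample forgets the start of the chain at rate $1/n$ in squared Hellinger distance. Integrals and norms below are with respect to $\pi$, and $\pi_2$ is the law of $(\xi_1,\xi_2)$. Constants may depend on the chain. We replace $\gamma$ by $1/2$ if it is zero.

Set
$$d(x)=\max\{\|p(x,\cdot)\|^2,\|p(\cdot,x)\|^2\},\qquad E_t=\{d\le t\}.$$
After changing $p$ on a null set, $p(x,\cdot)$ and $p(\cdot,x)$ are probability densities and $1\le d(x)<\infty$ for every $x$. The function $d$ is integrable.

For $r\ge2$, the $r$-step density satisfies $p_r(x,y)-1=\langle p(x,\cdot)-1,Q^{r-2}(p(\cdot,y)-1)\rangle$. Thus
$$|p_r(x,y)-1|\le\gamma^{r-2}\sqrt{d(x)d(y)},\qquad\|p_r(\cdot,y)-1\|\le\gamma^{r-1}\sqrt{d(y)}.\tag{4}$$
In particular $\beta(r)\le C\gamma^r$, which gives the mixing assumption.

Choose $\epsilon_0\in(0,1/2)$ with $(1-\epsilon_0)^4>\gamma^2$. Since $t\,\pi(d>t)\to0$, the Cauchy–Schwarz inequality gives $t_0$ with $\pi(E_{t_0})\ge1/2$ and
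$$\int_{E_t}p(x,\cdot)\ge1-\epsilon_0,\qquad\int_{E_t}p(\cdot,x)\ge1-\epsilon_0\qquad\text{for }t\ge t_0,\ x\in E_{360t}.\tag{5}$$
Let $\nu=1_{E_{t_0}}/\pi(E_{t_0})$.

For nonnegative random variables put $H(U,V)^2=E(\sqrt U-\sqrt V)^2$. Then $H$ is a metric, $H^2$ is jointly convex, and conditional expectation contracts $H$. Also $H(U,V)^2\le E|U-V|$ and $H(UV,U)^2\le E\,U(V-1)^2$.

Let $M_n=\{\xi_1,\dots,\xi_n\}$ as a multiset, and let $\mathcal S_n=\sigma(M_n,\xi_n)$. For a probability density $h$, define
$$\Delta_n(h)=H\big(E[h(\xi_1)\mid\mathcal S_n],\,E[\nu(\xi_1)\mid\mathcal S_n]\big)^2,\qquad c(h)=\|h\|^2+\int hd .$$

**Lemma 3.** *Let $n$ be large and $1\in J\subset\{1,\dots,n\}$. Let $\omega$ be a probability vector on times $t$ such that $t$ and $t+1$ are at distance at least $n/5$ from $J$, with no element of $J$ between two such times. Let $f\in L^2(\pi_2)$ vanish outside $E_n^2$. On the event that $\xi_t\in E_n$ for all $t\in J$,*
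$$E\Big[\Big(\sum_t\omega_tf(\xi_t,\xi_{t+1})-\pi_2f\Big)^2\,\Big|\,\xi_J\Big]\le C|\omega|^2\,\pi_2(f^2).$$

*Proof.* Without conditioning, terms at times $s\ne t$ have covariance at most $\gamma^{|s-t|-1}\pi_2(f^2)$ in absolute value, which gives the bound.

Conditioning multiplies the law of $(\xi_s,\dots,\xi_{t+1})$ by $p_r(x,\xi_s)p_{r'}(\xi_{t+1},y)/p_{r''}(x,y)$. Here $x,y$ are the nearest conditioned values on either side, and $r,r',r''\ge n/5$. Only the first factor is present if there is no $y$. By (4), the multiplier is $1+O(1/n)$ wherever the terms are nonzero. Expanding the square, conditioning adds $O(\pi_2(f^2)/n)$. Finally, $1/n\le|\omega|^2$. ∎

We now rearrange the path. Let $I$ be the set of integers in $[n/4,n/3]$. For $i,j\in I$, exchange the first $i$ points of the path with the next $j$. The table names five points and gives their positions before and after the exchange.

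| | $v_0$ | $u_1$ | $v_1$ | $u_2$ | $v_2$ |
|---|---|---|---|---|---|
| old | $1$ | $i+j$ | $i+j+1$ | $i$ | $i+1$ |
| new | $j+1$ | $j$ | $i+j+1$ | $i+j$ | $1$ |

The edges $(u_1,v_1)$ and $(u_2,v_2)$ are replaced by $(u_1,v_0)$ and $(u_2,v_1)$. For a function $\varphi$ of the five points, define
$$\mathcal O\varphi=\operatorname*{avg}_{i,j\in I}\ \varphi\,p(u_1,v_0)p(u_2,v_1),\qquad\mathcal N\varphi=\operatorname*{avg}_{i,j\in I}\ \varphi\,p(u_1,v_1)p(u_2,v_2).$$
In $\mathcal O\varphi$ the points are read from $\xi$ at the old positions, and in $\mathcal N\varphi$ at the new ones. Then
$$E[\mathcal O\varphi\mid\mathcal S_n]=E[\mathcal N\varphi\mid\mathcal S_n].\tag{6}$$
Indeed, the exchange preserves $\pi^{\otimes n}$, the multiset and the last point. After multiplication by the path density, both summands equal $\varphi$ times the densities of the unchanged edges times
$$\Pi=p(u_1,v_0)\,p(u_1,v_1)\,p(u_2,v_1)\,p(u_2,v_2).$$

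We apply Lemma 3 to each average in two stages. First we fix the position of $u_1$, condition on its edge and on $\xi_1$, and average over the edge of $u_2$. Then we condition on $\xi_1$ and average over the edge of $u_1$.

At each stage $|\omega|^2\le C/n$. For the first stage of $\mathcal O$ this holds after averaging over $i+j$, since that sum takes fewer than $2|I|$ values. By (4), on $E_n$ the joint law of $\xi_1$ and one edge, or of the two edges, has density at most 2 with respect to the product law.

**Lemma 4.** *If $q$ is a probability density supported on $E_{t_0}$, then $\Delta_n(q)\le C\|q\|^2/n$.*

*Proof.* We may assume that $n$ is large. Let $Q_0$ be the compression of $Q$ to $L^2(E_{t_0})$, and put $G=(Q_0^*Q_0)^2$. The kernel of $G$ is the integral of $\Pi$ over $u_1,v_1,u_2\in E_{t_0}$. By (5), $G1\ge(1-\epsilon_0)^4$ on $E_{t_0}$.

The self-adjoint operator $g\mapsto(G1)g-Gg$ annihilates constants. On mean-zero functions its quadratic form is at least $((1-\epsilon_0)^4-\gamma^2)\|g\|^2$. Hence
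$$q-\nu=(G1)g-Gg\quad\text{for some $g$ with }\|g\|\le C\|q\|.$$

Take $\varphi=g(v_0)$ if all five points lie in $E_{t_0}$, and $\varphi=0$ otherwise. Integrating in the order $v_2,u_2,v_1,u_1$ shows that both summands have squared norm at most $t_0^2\|g\|^2$ in $L^2(\pi\otimes\pi_2\otimes\pi_2)$. By Lemma 3,
$$\mathcal E=\big(\mathcal O\varphi-((G1)g)(\xi_1)\big)-\big(\mathcal N\varphi-Gg(\xi_1)\big)$$
satisfies $E\mathcal E^2\le C\|q\|^2/n$. It vanishes unless $\xi_1\in E_{t_0}$.

Write $U=E[q(\xi_1)\mid\mathcal S_n]$ and $V=E[\nu(\xi_1)\mid\mathcal S_n]$. By (6), $U-V=-E[\mathcal E\mid\mathcal S_n]$. Since $P(\xi_1\in E_{t_0}\mid\mathcal S_n)\le V$, the Cauchy–Schwarz inequality gives $(U-V)^2\le V\,E[\mathcal E^2\mid\mathcal S_n]$. Therefore $H(U,V)^2\le E\mathcal E^2$. ∎

For a general start, we use the exchange to move the start to a lower level of $d$.

**Lemma 5.** *There is a constant $A$ such that $\Delta_n(h)\le A\,c(h)/n$ for all $n$ and all probability densities $h$.*

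*Proof.* We use induction on $n$. Since $\Delta_n\le2$, bounded $n$ are covered by taking $A$ large. Below, $C$ does not depend on $A$, and an error is *admissible* if it is at most $C\sqrt{c(h)/n}$ in the metric $H$.

Put $h'=h1_{E_n}$. Then $1-\int h'\le c(h)/n$, so replacing $h$ by $h'$ is admissible. Given $v_0\in E_n$, let $t=\max(t_0,d(v_0)/360)$. Draw successively
$$u_1\sim p(\cdot,v_0),\quad v_1\sim p(u_1,\cdot),\quad u_2\sim p(\cdot,v_1),\quad v_2\sim p(u_2,\cdot),$$
each conditioned to lie in $E_t$. By (5), the conditioning multiplies the four densities by factors $r_1,r_2,r_3,r_4\in[0,2]$. Take $\varphi=h'(v_0)r_1r_2r_3r_4$.

*Old positions.* The summand of $\mathcal O\varphi$ is
$$h'(v_0)\cdot r_1r_2p(u_1,v_0)\cdot r_3r_4p(u_2,v_1).$$
As a function of the edge $(u_2,v_2)$, the last factor has $\pi_2$-mean one and second moment at most $16t$. As a function of $(u_1,v_1)$, the middle factor has mean one and second moment at most $16d(v_0)$. By Lemma 3 and $H(UV,U)^2\le E\,U(V-1)^2$, removing these factors in turn is admissible. So $H(\mathcal O\varphi,h(\xi_1))$ is admissible.

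*New positions.* The summand of $\mathcal N\varphi$ is $U_1U_2\,q(\xi_1)$, where
$$U_1=h'(v_0)r_1,\qquad U_2=r_2r_3p(u_1,v_1),\qquad q=r_4p(u_2,\cdot).$$
Where $U_1U_2\ne0$, the function $q$ is a probability density on $E_t$ with $c(q)\le5t$. It depends only on $v_0$ and $u_2$.

Put $k=\lfloor n/8\rfloor$, and condition on $\sigma(\mathcal S_k,\xi_{k+1},\dots,\xi_n)$, which contains $\mathcal S_n$. By the Markov property, this replaces $q(\xi_1)$ by $E[q(\xi_1)\mid\mathcal S_k]$, computed with $q$ held fixed. After conditioning on $\mathcal S_n$, the cost in $H^2$ of replacing $q$ by $\nu$ is therefore at most $\operatorname{avg}E[U_1U_2\Upsilon_q]$, where
$$\Upsilon_q=\Big(\sqrt{E[q(\xi_1)\mid\mathcal S_k]}-\sqrt{E[\nu(\xi_1)\mid\mathcal S_k]}\Big)^2\le E[(q+\nu)(\xi_1)\mid\mathcal S_k].$$

Given the path from time $j$ onwards, the first $k$ points have density $p_{j-k}(\xi_k,u_1)$ with respect to their stationary law. By (4), the conditional mean of $\Upsilon_q$ is at most
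$$\Delta_k(q)+(\|q\|+\|\nu\|)\gamma^{j-k-1}\sqrt n\le\Delta_k(q)+1/n .$$
If $t=t_0$, Lemma 4 gives $\Delta_k(q)\le C/n$. Otherwise the induction hypothesis and $k\ge n/9$ give
$$\Delta_k(q)\le 5At/k\le A\,d(v_0)/(8n).$$
Since $E[U_1U_2f(v_0)]\le2\int hf$ for $f\ge0$, the cost is at most $(C+A\,c(h)/4)/n$.

We are left with $\nu(\xi_1)\operatorname{avg}U_1U_2$. As a function of the edge $(u_2,v_1)$, $U_2$ has mean one and second moment at most $16t$. As a function of $(u_1,v_0)$, $U_1$ has mean $\int h'$ and second moment at most $4\|h\|^2$. By Lemma 3, removing both is admissible.

Combining the two calculations through (6) gives
$$\sqrt{\Delta_n(h)}\le(C+\sqrt A/2)\sqrt{c(h)/n}.$$
The induction closes if $A\ge4C^2$. ∎

Let $\psi(u)=\sqrt{1+u^2}-1$. This function is even and convex, is comparable to $\min(u^2,|u|)$, and satisfies $\psi(u+v)\le2\psi(u)+2\psi(v)$. For $u\ge-1$ it is comparable to $(\sqrt{1+u}-1)^2$. For $u,u'\ge-1$,
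$$\big(\sqrt{1+u}-\sqrt{1+u'}\big)^2\le C\psi(u-u')+C\sqrt{\psi(u)\psi(u-u')}.\tag{7}$$
To check (7), bound the left side by $2\min((u-u')^2,|u-u'|)$ if $u\ge-1/2$, and by $|u-u'|$ otherwise.

**Lemma 6.** *For probability densities $f,g$, let $\chi(f,g)=E[f(\xi_1)g(\xi_n)\mid M_n]-1$. For $n\ge2$,*
$$nE\psi(\chi(f,g))\le C\,(c(f)+c(g)).$$

*Proof.* Put $k=\lfloor n/2\rfloor$ and $\Upsilon=(\sqrt{E[f(\xi_1)\mid\mathcal S_k]}-1)^2$. Lemma 5, applied to $f$ and to $1$, gives $E\Upsilon\le Cc(f)/n$. Conditioning as in the previous proof,
$$H\big(1+\chi(f,g),\,1+\chi(1,g)\big)^2\le E[\Upsilon\,Q^{n-k}g(\xi_k)]\le E\Upsilon+(\|f\|+1)\gamma^{n-k}\|g\|.$$
The reversed chain has the same $d$ and $\gamma$. Lemma 5 for that chain gives $H(1+\chi(1,g),1)^2\le Cc(g)/n$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 2.* Write $\chi_x=\chi(p(x,\cdot),p(\cdot,x))$ and $e(x)=c(p(x,\cdot))+c(p(\cdot,x))$. Then $\int e\le4\int d<\infty$. Let $\xi_\circ\sim\pi$ be independent of the chain, and write $[\![U]\!]=nE\psi(U)$. By Lemma 6, $[\![\chi_x]\!]\le Ce(x)$.

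*Approximation by a step function.* Use the separable norm $\|f\|_*=\|f\|+\int|f|d$. If two densities satisfy $\|f-f'\|_*\le\theta\le1$, then $f-f'=\theta(f_+-f_-)$, where
$$f_\pm=(f-f')_\pm/\theta+1-\|f-f'\|_1/(2\theta)$$
are densities with $c(f_\pm)\le C$. Linearity, convexity and Lemma 6 give $[\![\chi(f,g)-\chi(f',g)]\!]\le C\theta\,c(g)$. The same holds in the second argument.

Given $\epsilon\in(0,1)$, choose $K\ge1$ with $\int_{e>K}e<\epsilon$. Split $\{e\le K\}$ into countably many measurable sets on which $p(x,\cdot)$ and $p(\cdot,x)$ vary by at most $\epsilon/K$ in $\|\cdot\|_*$. Keep finitely many, $A_1,\dots,A_J$, so that $e$ has integral below $2\epsilon$ outside their union. For any points $x_j\in A_j$,
$$\Big[\!\!\Big[\chi_{\xi_\circ}-\sum_j1_{A_j}(\xi_\circ)\chi_{x_j}\Big]\!\!\Big]\le C\epsilon\quad\text{for every length }n.$$

Let $Z_\circ=F_n(\xi_\circ)$, and define
$$\bar\chi=E[\chi_{\xi_\circ}\mid Z_\circ,S],\qquad\bar\chi'=E[\chi_{\xi_\circ}\mid\text{box of }Z_\circ,\,S].$$
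Jensen's inequality gives $[\![\bar\chi]\!]\le C$ and
$$[\![\bar\chi-\bar\chi']\!]\le C\epsilon+C_\epsilon\sum_jE\big|P(\xi_\circ\in A_j\mid Z_\circ)-P(\xi_\circ\in A_j\mid\text{box of }Z_\circ)\big|.$$
The constants do not depend on the length of the chain. By (2), $[\![\bar\chi-\bar\chi']\!]\to0$. Then (7) and the Cauchy–Schwarz inequality give
$$nH(1+\bar\chi,1+\bar\chi')^2\to0,\qquad H(1+\bar\chi,1)^2\le C/n.\tag{8}$$

*Closing the path into a cycle.* Let $\Lambda$ be the density of the randomly ordered chain with respect to $\pi^{\otimes n}$. Then
$$\Lambda(x_1,\dots,x_n)(1+\chi_{x_0})=\frac1{n!}\sum_\sigma p(x_0,x_{\sigma(1)})\,p(x_{\sigma(1)},x_{\sigma(2)})\cdots p(x_{\sigma(n)},x_0).$$
The right side averages over all directed cycles through the $n+1$ points, so it is symmetric in all of them.

Take its conditional expectation under $\pi^{\otimes(n+1)}$, given the values $F_n(x_i)$. The result is the symmetric function $\ell=\bar\Lambda(1+\bar\chi)$, where $\bar\Lambda$ is the density of the randomly ordered sample $S$ with respect to $P_{xy}^{\otimes n}$.

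Under $P_{xy}^{\otimes(n+1)}$, the coordinates remain independent given their boxes. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each variable. Apply it given the boxes. By symmetry the $n+1$ terms are equal. Moreover, $\bar\Lambda(1+\bar\chi')$ depends on coordinate $0$ only through its box. Hence
$$\big\|\sqrt\ell-E[\sqrt\ell\mid\text{boxes}]\big\|_2^2\le(n+1)\,H(1+\bar\chi,1+\bar\chi')^2\to0.$$

By (8), also $\|\sqrt\ell-\sqrt{\bar\Lambda}\|_2\to0$. Thus $\sqrt{\bar\Lambda}$ is within $o(1)$ in $L^2$ of a function of the boxes. Squaring gives
$$\|\bar\Lambda-E[\bar\Lambda\mid\text{boxes}]\|_1\to0.$$
The conditional expectation is the density of the randomly ordered sample $\tilde S$. ∎

### B.3 Proof of Theorem 3

If some box has probability below $1/(4L^2)$, then $E\Xi^2\le C$ shows that the test rejects with probability tending to one. We may therefore assume that Lemma 1 applies.

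The table $N^*$ depends on the time order of the data, so we first remove this dependence. The proof of part 2 of Lemma 2 does not use the null hypothesis. At a cost $o(1)$ in total variation, we may thus replace $D^*+\delta\zeta^*$ by an independent draw from $\mathcal G$. The pair $(S^0,S^*)$ then depends on the data only through $S$, and at a further cost $o(1)$ we replace $S$ by $\tilde S$.

Given their two tables, $(S^0,S^*)$ and $(S^{\rm iid},S^\sigma)$ now have the same law. It suffices to compare the probabilities of pairs of tables satisfying the bounds in Lemma 1.

Let the partitions have $r$ and $s$ cells. Put $k=rs\le L^2$ and $q=(r-1)(s-1)$. The covariances of the free coordinates of $\eta,\eta',\zeta,\zeta^*$ have eigenvalues at least $L^{-2}$. Specifying $a,b,N^0,N^*$ confines each of $k-1+q$ scaled normal coordinates to a unit interval. Each pair of tables therefore has probability at most
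$$L^{Ck}\,n^{-(k-1+q)/2}.\tag{9}$$

By Stirling's formula, the multinomial probability of $N^0$ is
$$L^{O(k)}\,m^{-(k-1)/2}\exp\{-m\,\mathrm{KL}(N^0/m\,\|\,w)\}.$$
The probability that a uniform re-pairing has table $N^*$ is its multinomial probability under $a\otimes b/m^2$, divided by those of $a$ under $a/m$ and of $b$ under $b/m$. It equals
$$L^{O(k)}\,m^{-q/2}\exp\{-m\,\mathrm{KL}(N^*/m\,\|\,a\otimes b/m^2)\}.$$

Bounding KL divergence by $\chi^2$ divergence and using Lemma 1, both exponents are $O(L^{10})$. So (9) is at most $\exp(CL^{10})$ times the probability of the same pair in the i.i.d. experiment. Hence
$$P\big(T(S^*)\ge T(S^0)\big)\le\exp(CL^{10})\,\bar p(T)+o(1).$$
A union bound over the $B$ replicates completes the proof. ∎

### B.4 Proof of Theorem 4

*Part 1.* The operator $Q$ is compact and self-adjoint. Mixing excludes the eigenvalues $\pm1$ on mean-zero functions, so $\gamma<1$. Proposition 1 applies.

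*Part 2.* The interleaved process satisfies the mixing assumption, by the argument of Proposition 1. Fix a finite partition with cells of positive probability. Let $f=(f_1,\dots,f_k)$ be bounded orthonormal functions with mean zero in every cell, and let $\Sigma_f$ be their long-run covariance under the chain.

We claim that $|\Sigma_f-I|$ is unbounded over such families. By the spectral theorem, the long-run covariance is the quadratic form of $\Sigma=(I+Q)(I-Q)^{-1}$ on mean-zero functions. Suppose the claim fails. Functions constant on cells form a finite-dimensional space with finite long-run variances, so the form is bounded on all bounded mean-zero functions. Hence $\Sigma$ is bounded. The compression of $\Sigma-I$ to a subspace of finite codimension is Hilbert–Schmidt, so $\Sigma-I$ is too. Then $Q=(\Sigma-I)(\Sigma+I)^{-1}$ is Hilbert–Schmidt and has a kernel in $L^2$, a contradiction.

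For a sample of size $m$, put $V=m^{-1/2}\sum f(x)(1_{y=1}-\rho)$. The mean of $f$ over the observations in each box is $O_P(n^{-1/2})$. Uniform deletion of $o(n)$ points within boxes therefore changes the sum by $o_P(\sqrt n)$. The central limit theorem for bounded sequences with summable mixing coefficients [13] gives
$$V(S^0)\Rightarrow N\big(0,\ \rho(1-\rho)\,[I+(1-\rho)(\Sigma_f-I)]\big).$$

In $S^*$, label 1 is assigned within each cell to a simple random sample whose proportion tends to $\rho$. The central limit theorem for sampling bounded values without replacement [10] gives
$$V(S^*)\Rightarrow N\big(0,\ \rho(1-\rho)I\big).$$

The Hellinger affinity of these limits is $\prod_j(2\sqrt{s_j}/(1+s_j))^{1/2}$, where the $s_j$ are the eigenvalues of the bracketed matrix. It tends to zero as $|\Sigma_f-I|\to\infty$.

For any $\epsilon>0$ we can therefore choose $f$, and a continuity set $A$, with probability above $1-\epsilon$ under the first limit and below $\epsilon$ under the second. With $T=1\{V\in A\}$, the limiting rejection probability is at least $1-(B+1)\epsilon$.

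Do this for each member of a nested exhausting sequence of partitions, with $\epsilon\to0$. Passing from one member to the next slowly enough proves the claim. ∎

### B.5 Proof of Proposition 2

Let $\bar k(x),\bar l(y)$ be the centred feature maps, and let $k_i,l_j$ be their means in the cells. For an array $v$, write $\langle v\rangle=\sum_{ij}v_{ij}\,k_i\otimes l_j$. In both $S$ and $S^0$, the sample means of $\bar k$ and $\bar l$ are $O_P(L^4/\sqrt n)$. For both samples, therefore,
$$\mathcal C=n^{-1/2}\sum\bar k(x)\otimes\bar l(y)+o_P(1).$$

By local independence, we may treat the deleted points as independent given the tables. Their sum is then $\langle N-N^0\rangle+O_P(\sqrt{n-m})$. Now
$$N-N^0=n\hat\lambda\otimes\hat\mu-a\otimes b/m-\sqrt n\,\delta\zeta+O(L^2).$$
Since $\sum_i\lambda_ik_i=0$ and $\sum_j\mu_jl_j=0$, the two rank-one terms contribute only a power of $L$. The noise contributes $O_P(\sqrt n\,\delta L^2)=o_P(\sqrt n)$. This proves the first claim.

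The variables $\bar k(X_t)\otimes\bar l(Y_t)$, minus their box means, are centred and bounded. Their second moment $\epsilon_n$ tends to zero by exhaustion. Their normalised sum has second moment at most $C\sum_r\min(\epsilon_n,\beta(r))\to0$. Hence $\mathcal C(S)=\langle D\rangle+o_P(1)$, and
$$\mathcal C(S^0)-n^{-1/2}\langle N^0-a\otimes b/m\rangle\to0\quad\text{in probability}.$$

The left side is a function of $S^0$ alone. By Theorem 1, the same function of $S^*$ also tends to zero. Thus
$$\mathcal C(S^*)=\langle D^*+\delta\zeta^*\rangle+o_P(1),\qquad\mathcal C(S)=\langle D+\delta\zeta\rangle+o_P(1),$$
and Lemma 2 gives the second claim. ∎

## C Various comments

**Choice of partitions.** On each coordinate space, fix a nested sequence of finite partitions generating the Borel sets. Take the last member with at most $\sqrt L$ cells. Use the first $\lceil\sqrt n\rceil$ observations as a pilot, and merge every cell of pilot frequency below $2/L$ into the most frequent cell. Discard the pilot and the next $\lceil\sqrt n\rceil$ observations.

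With probability tending to one, every resulting cell has probability at least $1/L$, and the merged cells have total probability at most $3/\sqrt L$. For a fixed process, the partitions are then exhausting. The remaining data are independent of the pilot up to $\beta(\lceil\sqrt n\rceil)$ in total variation, so the theorems apply conditionally on it.

**Time complexity.** A replicate requires one weighted table and one shuffle within cells. It costs $O(n)$ operations and one evaluation of $T$, as does an ordinary permutation.

**Scope.** The results are asymptotic, the powers of $L$ have not been optimised, and we report no simulations. Theorem 4 is a converse for this bootstrap, not for every possible test. The method of [6] remains applicable to $V$-statistics of $\tau$-mixing processes that are not locally independent.
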